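\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\by}[1]{\overset{\text{\textbf{#1}}}{=}}

\begin{document}
\title{A Short Proof of Abe's Characterization\\ of Power Concentration in Monotonic Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abe (2026) showed that, on the class of all finite monotonic voting games, four axioms single out the real multiples of the sum of squared Deegan-Packel indices. We give a shorter, self-contained proof of the same statement. The sum of squares is the probability that two independent runs of a lottery select the same player, and the averaging axiom is the law of total probability for this event. For uniqueness, we subtract a multiple of this probability from a measure that satisfies the axioms and observe that the difference vanishes. The averaging formula for the unknown measure has to be worked out in only one game, which has two players.
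\end{abstract}

\section{Introduction}\label{SEC_INTRO}

A power index describes a voting rule by one number for each voter. To compare rules by how unevenly they distribute power, one needs to condense these numbers into one, and a common choice is their sum of squares, the Herfindahl-Hirschman index. Dumont and Caulier (2005) use voting power in this way to count the relevant parties in an assembly. Petr\'oczy and Csat\'o (2023) apply the sum of squared Shapley-Shubik indices to the Council of the European Union.

Abe (2026) approached the problem axiomatically. He imposed four requirements on a concentration measure: weak symmetry, duplication, dependence on minimal winning coalitions alone, and an averaging formula that weights these coalitions by their overlap. None of them mentions a power index. His main result, Proposition 4.1, states that together they determine the sum of squared Deegan-Packel indices up to a real factor. His proof, the only earlier one we know, is elementary and proceeds by solving the axioms. It computes the measure on every unanimity game, inserts the result into the averaging formula, and rearranges a triple sum until a sum of squares appears.

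This note proves the same result without solving the axioms. We use two familiar ideas. First, the index of Deegan and Packel (1978) can be read as a lottery over players, and a sum of squared probabilities is the chance that two independent draws agree (Simpson, 1949). All four axioms can be read off from this description. Second, two solutions of a linear system can be compared by subtracting one from the other. Here the difference is zero on every dictatorial game, and it remains only to note twice that a weighted sum of zeros is zero. The two-player calculation that permits the subtraction is due to Abe, and we include it in full.

Section \ref{SEC_PREL} fixes the notation, and Section \ref{SEC_MEASURE} recalls the axioms. Section \ref{SEC_CHAR} contains the proof and compares it with the original. Section \ref{SEC_CONC} concludes.

\section{Preliminaries}\label{SEC_PREL}

We follow the notation of Abe (2026). Let $\mathbb{N}=\{1,2,\ldots\}$. A \textit{player set} is a nonempty finite set $N\subseteq\mathbb{N}$. A \textit{monotonic voting game} $(N,W)$ consists of a player set $N$ and a family $W\subseteq 2^N$ of \textit{winning coalitions} that contains $N$, does not contain $\emptyset$, and is closed under taking supersets in $N$. We write $\mV$ for the class of all such games, and $M(W)$ for the set of inclusion-minimal members of $W$. The set $M(W)$ and all its members are nonempty.

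Two kinds of games play a special role. For nonempty $S\subseteq N$, the \textit{unanimity game} $(N,u_S)$ has $S$ as its only minimal winning coalition. It is \textit{dictatorial} if $|S|=1$. The game $(N,W^*_N)$ has the singletons $\{i\}$, $i\in N$, as its minimal winning coalitions.

The \textit{Deegan-Packel index} of a player $i\in N$ and the sum of the squared indices are
\[
DP_i(N,W)=\frac{1}{|M(W)|}\sum_{S:\, i\in S\in M(W)}\frac{1}{|S|},
\qquad
H(N,W)=\sum_{i\in N}DP_i(N,W)^2 .
\]
The overlap of nonempty coalitions $S_1,\ldots,S_k$ is measured by
\[
\delta(S_1,\ldots,S_k)=k\cdot\frac{|S_1\cap\cdots\cap S_k|}{|S_1|+\cdots+|S_k|},
\]
which for $k=2$ is the index of Dice (1945).

\section{Concentration measures and axioms}\label{SEC_MEASURE}

A \textit{concentration measure} is any function $\mu:\mV\rightarrow\mR$. The four axioms of Abe (2026) are as follows.

\begin{itemize}
\item[] Weak Symmetric Game Property (\textbf{WSYM}). $\mu(N,u_N)=\mu(N,W^*_N)$ for each player set $N$.

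\item[] Duplication (\textbf{DUP}). $\mu(\{i,j\},u_{\{i,j\}})=\frac12\mu(\{i\},u_{\{i\}})$ whenever $i,j\in\mathbb{N}$ and $i\neq j$.

\item[] Minimal Winning Coalition Property (\textbf{MWC}). $\mu(N,W)=\mu(N',W')$ whenever the games $(N,W),(N',W')\in\mV$ have $M(W)=M(W')$.

\item[] Average (\textbf{AVE}). For some $k\in\mathbb{N}$, all games $(N,W)\in\mV$ satisfy
\begin{equation}\label{EQ_AVE}
\mu(N,W)=\frac{1}{|M(W)|^k}\sum_{(S_1,\ldots,S_k)\in M(W)^k}\delta(S_1,\ldots,S_k)\cdot\frac{\mu(N,u_{S_1})+\cdots+\mu(N,u_{S_k})}{k}.
\end{equation}
\end{itemize}

Once $k$ is fixed, every axiom consists of homogeneous linear equations in $\mu$. Hence, the axioms are preserved under scalar multiples, and under differences of measures that satisfy (\ref{EQ_AVE}) with the same $k$.

\section{Axiomatic characterization}\label{SEC_CHAR}

\subsection{Characterization}

\begin{proposition}[Abe, 2026]\label{PROP_MAIN}
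The functions $\mu:\mV\rightarrow\mR$ that satisfy \textbf{WSYM}, \textbf{DUP}, \textbf{MWC}, and \textbf{AVE} are exactly the functions $aH$ with $a\in\mR$.
\end{proposition}

\begin{proof}
\textit{Sufficiency.} It is enough to treat $H$. Consider the lottery that draws a coalition uniformly from $M(W)$ and then a player uniformly from that coalition. It selects player $i$ with probability $DP_i(N,W)$. Thus $H(N,W)$ is the probability that two independent runs select the same player.

The lottery depends only on $M(W)$, which gives \textbf{MWC}. It is uniform on $N$ for both $u_N$ and $W^*_N$, which gives \textbf{WSYM}. It is uniform on $S$ for $u_S$, so $H(N,u_S)=1/|S|$, which gives \textbf{DUP}. Finally, given that the two runs draw the coalitions $S$ and $T$, they select the same player with probability
\begin{equation}\label{EQ_PAIR}
\frac{|S\cap T|}{|S|\cdot|T|}
=\delta(S,T)\cdot\frac{1/|S|+1/|T|}{2}
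=\delta(S,T)\cdot\frac{H(N,u_S)+H(N,u_T)}{2}.
\end{equation}
Averaging over the equally likely pairs $(S,T)\in M(W)^2$ gives \textbf{AVE} with $k=2$.

\medskip
\noindent\textit{Uniqueness.} Let $\mu$ satisfy the axioms, with $k$ as in \textbf{AVE}. By \textbf{DUP}, $\mu(\{i\},u_{\{i\}})=2\mu(\{i,j\},u_{\{i,j\}})=\mu(\{j\},u_{\{j\}})$ for $i\neq j$. By \textbf{MWC}, $\mu$ therefore takes a common value $a$ on all dictatorial games. For the game $W^*_{\{1,2\}}$, the weight $\delta$ in (\ref{EQ_AVE}) is $1$ on the two constant tuples and $0$ on all others, so
\begin{equation}\label{EQ_TWO}
\frac{a}{2}\by{DUP}\mu(\{1,2\},u_{\{1,2\}})\by{WSYM}\mu(\{1,2\},W^*_{\{1,2\}})\by{AVE}\frac{2a}{2^k}.
\end{equation}
Hence $k=2$ or $a=0$. Either way, $aH$ satisfies (\ref{EQ_AVE}) with the same $k$ as $\mu$, so $\nu:=\mu-aH$ satisfies the axioms.

The measure $\nu$ is zero on dictatorial games, and for $W^*_S$ these are the only games on the right-hand side of (\ref{EQ_AVE}). Therefore, for every player set $N$ and every nonempty $S\subseteq N$,
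\begin{equation}\label{EQ_ZERO}
\nu(N,u_S)\by{MWC}\nu(S,u_S)\by{WSYM}\nu(S,W^*_S)\by{AVE}0.
\end{equation}
Now (\ref{EQ_AVE}) gives $\nu(N,W)=0$ for every $(N,W)\in\mV$. That is, $\mu=aH$.
\end{proof}

\subsection{Comparison with the original proof}

Three ingredients above come from Abe (2026): the identification of $a$ together with calculation (\ref{EQ_TWO}), the passage from $u_S$ to $W^*_S$ in (\ref{EQ_ZERO}), and the arithmetic identity in (\ref{EQ_PAIR}). The following steps of his proof are no longer needed.

\begin{itemize}
\item \textit{Solving for the unanimity games.} Abe evaluates the averaging formula on $W^*_S$ for arbitrary $S$ and $k$ to obtain $\mu(N,u_S)=a/|S|^{k-1}$ (his equation (5)). In (\ref{EQ_ZERO}) every summand is zero, so no weight is computed and no tuple is counted.

\item \textit{Solving for a general game in two cases.} He derives $\mu(N,W)$ once for $a=0$ and once for $a\neq0$ (his equations (6)--(8)), and later reverses the second derivation to verify \textbf{AVE}. Here one argument applies to $\nu$ for all $a$ and $k$, and identity (\ref{EQ_PAIR}) is used only once.

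\item \textit{Recovering the Deegan-Packel index.} He converts a sum over pairs of coalitions into a sum of squares by a five-step rearrangement. Here both expressions are the probability of the same event, so their equality is an instance of conditioning.
\end{itemize}

The subtraction has to be justified by a step such as (\ref{EQ_TWO}), because \textbf{AVE} is not a linear condition while $k$ is free. Indeed, the constant measure $1$ satisfies it with $k=1$, and $H$ satisfies it with $k=2$. For $1+H$, however, equation (\ref{EQ_AVE}) on $W^*_{\{1,2\}}$ reads $3/2=4/2^k$, which fails for every $k\in\mathbb{N}$.

\section{Conclusion}\label{SEC_CONC}

We have reproved Abe's characterization on its original domain and under its original axioms, with $k$ unspecified and with no assumption on the sign or scale of the measure. The proof also isolates the role of the Dice index. Its exact form matters only in (\ref{EQ_PAIR}), where it turns the mean concentration of two unanimity games into the probability that their lotteries agree. The rest of the argument uses only the values of $\delta$ on tuples formed from $\{1\}$ and $\{2\}$.

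\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2026). Measuring concentration of power in approval voting games. arXiv:2606.05655.

\item Deegan, J., and Packel, E. W. (1978). A new index of power for simple $n$-person games. \textit{International Journal of Game Theory}, 7, 113--123.

\item Dice, L. R. (1945). Measures of the amount of ecologic association between species. \textit{Ecology}, 26, 297--302.

\item Dumont, P., and Caulier, J.-F. (2005). The ``effective number of relevant parties'': How voting power improves Laakso-Taagepera's index. MPRA Paper No.~17846.

\item Petr\'oczy, D. G., and Csat\'o, L. (2023). Voting power in the Council of the European Union: A comprehensive sensitivity analysis. arXiv:2312.16878.

\item Simpson, E. H. (1949). Measurement of diversity. \textit{Nature}, 163, 688.
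\end{list}

\end{document}
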